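# Minimax Optimality of a Reweighted Fisher Kernel in Latent Variable Models

Claude

*Autonomous unpublished manuscript*

This letter asks how much is lost by reducing a marginal model to linear features. We consider binary labels that are conditionally independent of the object given a latent variable, and we measure the squared error of the estimated posterior. For every known finite mixture, we construct a diagonal rescaling of the Fisher score that uses no labels. Leverage-corrected least squares on its leading principal components is minimax optimal among all learners, up to a universal constant, at every sample size. No separation, regularity, or bound on the number of components is needed. We then let the latent structure be unknown, for objects made of $N$ conditionally i.i.d. tokens. Suppose that a finite mixture fits the law of $N+r$ tokens within total variation $\varepsilon$, where $1\le r\le N$. With $n$ labels, its kernel matches the best learner that knows the true structure, up to a constant factor and an additive term. That term vanishes when $(r/N)\min\{r,\log(1/\varepsilon)\}\to\infty$ and $n\varepsilon\to0$. For an exact fit, $r\gg\sqrt N$ therefore suffices. This order is sharp: for $r\ll\sqrt N$, there are problems on which the exact marginal leaves every learner near chance level.

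## 1 Introduction

The Fisher kernel (Jaakkola & Haussler, 1999) turns a generative model of unlabeled data into features for a linear classifier. Tsuda, Akaho, Kawanabe, and Müller (2004) analyzed this two-step procedure. They showed that the class posterior is affine in the Fisher score when the model contains the true marginal and its tangent space contains the direction in which the class prior changes. For regular models satisfying this condition, they derived the asymptotic learning curve and compared it with the Cramér-Rao bound. They set as the eventual goal a general statistical theory of features extracted from marginal models.

Two questions stand in the way of such a theory. First, their comparison takes place inside a fixed linear model, with many more labels than parameters. When the model is large and labels are scarce, could a nonlinear learner do much better than any linear features? Second, the tangent condition refers to the unknown class distributions. Can it be guaranteed by fitting unlabeled data?

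We study both questions for mixtures $q(x\mid\theta)=\sum_{j=1}^k\pi_jq_j(x)$ with $\pi_j\propto e^{\theta_j}$. The Fisher score of the weights is

$$
\frac{\partial\log q(x\mid\theta)}{\partial\theta_j}=\gamma_j(x)-\pi_j,\qquad \gamma_j(x)=\frac{\pi_jq_j(x)}{q(x)}. \tag{1.1}
$$

Affine functions of this score are the linear combinations of the $\gamma_j$. A diagonal metric $v$ gives the kernel

$$
K_v(x,x')=\sum_{j=1}^k\frac{\gamma_j(x)\gamma_j(x')}{v_j}. \tag{1.2}
$$

With $v=\pi$, equation 1.2 is the weight part of the Fisher kernel of Hofmann (2000). It is also the positive-pair kernel of contrastive learning (HaoChen, Wei, Gaidon, & Ma, 2021; Johnson, El Hanchi, & Maddison, 2023). Johnson et al. (2023) and Zhai, Liu, Risteski, Kolter, and Ravikumar (2024) showed that its eigenfunctions minimize the worst-case approximation error among linear representations, for certain quadratically constrained targets. Optimality of projections among all estimators is known in the Gaussian sequence model for special sets (Donoho, Liu, & MacGibbon, 1990). Extensions to other convex bodies lose logarithmic factors (Javanmard & Zhang, 2012; Neykov, 2025).

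On the second question, the classical analyses of unlabeled data assume that the mixture components can be recovered, at least approximately (Castelli & Cover, 1995; Dan, Leqi, Aragam, Ravikumar, & Xing, 2018). For $k$ arbitrary i.i.d. sources, recovery requires $2k-1$ tokens per object (Rabani, Schulman, & Swamy, 2014; Vandermeulen & Scott, 2019). Two-view methods avoid recovery, but they use $2N$ tokens to represent an object of $N$ tokens (Tosh, Krishnamurthy, & Hsu, 2021).

We first show that slightly more than $N$ tokens are enough: an accurate marginal then implies approximate realizability, whatever the number of sources (theorem 1). Our main result is that a suitable $v$ makes the kernel minimax optimal for every known finite mixture, with an explicit learning curve (theorem 2). Together they bound the error of the two-step procedure by that of a learner who knows the true latent structure (theorem 3). Finally, we show that order $\sqrt N$ extra tokens are necessary (theorem 4).

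Throughout, $c$ and $C$ denote positive universal constants, which we do not optimize. We write $\|f\|_p^2=\mathbb E_p[f^2]$, and $[t]$ for $t$ clipped to $[-1,1]$.

## 2 Realizability Conditions

**2.1 Latent Variable Models.** A latent variable model $G$ is a joint law of a latent variable $\zeta$ and an object $x$. Denote the marginal of $x$ by $p$. A *label* is a variable $y\in\{-1,+1\}$ that is conditionally independent of $x$ given $\zeta$. With $s(\zeta)=\mathbb E[y\mid\zeta]$, its posterior is described by

$$
\eta(x)=P(y=+1\mid x)-P(y=-1\mid x)=\mathbb E[s(\zeta)\mid x].
$$

Let $\mathcal C(G)$ be the set of these functions as $s$ ranges over measurable functions with $|s|\le1$. For a finite mixture $Q$ with marginal $q$ and positive weights,

$$
\mathcal C(Q)=\Big\{\sum_{j=1}^k s_j\gamma_j:\ s\in[-1,1]^k\Big\}. \tag{2.1}
$$

We choose versions defined everywhere, with $|\eta|\le1$, $\gamma_j\ge0$, and $\sum_j\gamma_j=1$.

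If $G=Q$, equation 2.1 makes the posterior exactly affine in the Fisher score. But two models can have the same marginal and entirely different latent variables, so a good fit does not give $G=Q$.

**2.2 Deriving Realizability from the Marginal.** Let $x$ consist of $N$ tokens in a standard Borel space, drawn i.i.d. from a source $P_\zeta$. The law of $\zeta$ is arbitrary. By de Finetti's theorem, this covers every infinitely exchangeable sequence. It also covers patches sampled with replacement from an arbitrary image, where $\zeta$ is the image itself.

Let $Q$ be any finite mixture of i.i.d. sources. We measure its fit on objects with $r$ extra tokens, $1\le r\le N$, in the total variation norm:

$$
\varepsilon=\|p_{N+r}-q_{N+r}\|_1<1.
$$

The symbols $p$, $q$, and $\gamma_j$ still refer to $N$ tokens. With $\log(1/0)=\infty$, put

$$
\Lambda=\frac rN\min\Big\{r,\log\frac1\varepsilon\Big\},\qquad \tau=\sqrt{\frac{\log(2+\Lambda)}{\Lambda}}. \tag{2.2}
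$$

Note that $\|p-q\|_1\le\varepsilon\le e^{-\Lambda}\le C\tau$.

**Theorem 1.** *In this setting, the following hold.*

*(a) For every $\eta\in\mathcal C(G)$ there is $\eta'\in\mathcal C(Q)$ with $\mathbb E_p|\eta-\eta'|\le C\tau$. Conversely, for every $\eta'\in\mathcal C(Q)$ there is such an $\eta\in\mathcal C(G)$.*

*(b) For every $\eta\in\mathcal C(G)$ and $W\ge1$, there is $w\in[-W,W]^k$ with*

$$
\mathbb E_p\big|\eta-[w^\top\gamma]\big|\le 1/W+Ce^{-c\Lambda}.
$$

For a measurable function $h$ of $N$ tokens with $|h|\le1$, let $f_h=\mathbb E[h(x)\mid\zeta]$. The proof rests on the fact that $N+r$ tokens nearly determine the distribution of $f_h$.

**Lemma 1.** *Let $a,u$ be positive integers with $a^2u\le\Lambda/2500$. Let $g$ be a polynomial of degree at most $a$, and let $\psi$ be 2-Lipschitz. Suppose that $|g|\le1$ and $|\psi-g|\le\beta$ on $[-1,1]$. Then*

$$
\big|\mathbb E_G\,\psi(f_h)-\mathbb E_Q\,\psi(f_h)\big|\le2\beta+2^{2-u}+e^{-\Lambda/2}.
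$$

Appendix A contains the proof of the lemma.

**Proof of Theorem 1.** Consider the convex sets $\{\eta p:\eta\in\mathcal C(G)\}$ and $\{\eta'q:\eta'\in\mathcal C(Q)\}$ in $L^1(p+q)$. Their support functions at $h$ are $\mathbb E_G|f_h|$ and $\mathbb E_Q|f_h|$. By the Hahn-Banach theorem, every $\eta\in\mathcal C(G)$ satisfies

$$
\inf_{\eta'\in\mathcal C(Q)}\|\eta p-W\eta'q\|_1\le\sup_{|h|\le1}\big(\mathbb E_G|f_h|-W\,\mathbb E_Q|f_h|\big). \tag{2.3}
$$

The same holds with $G$ and $Q$ exchanged.

For part a, take $u=\lceil\log_2(2+\Lambda)\rceil$ and $a=\lfloor(\Lambda/2500u)^{1/2}\rfloor$. If $a=0$, then $\tau\ge c$ and the claim is trivial. Otherwise, Jackson's theorem and a rescaling give $g$ as in lemma 1 for $\psi(t)=|t|$, with $\beta\le C/a$. The right side of equation 2.3 with $W=1$ is then at most $C\tau$, in both directions. It remains to note that $\mathbb E_p|\eta-\eta'|\le\|\eta p-\eta'q\|_1+\varepsilon$.

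For part b, we may assume $\Lambda\ge10^4$. Take $\psi(t)=g(t)=t^2$, $a=2$, and $u=\lfloor\Lambda/10^4\rfloor$. Lemma 1 gives

$$
\mathbb E_G|f_h|\le(\mathbb E_Gf_h^2)^{1/2}\le(\mathbb E_Q|f_h|)^{1/2}+Ce^{-c\Lambda}.
$$

Since $\sqrt t-Wt\le1/(4W)$, equation 2.3 provides $w$ with $\mathbb E_q|\eta-w^\top\gamma|\le1/W+Ce^{-c\Lambda}$. Clipping does not increase this error. After clipping, replacing $q$ by $p$ costs at most $2\varepsilon$. ∎

**Remark.** Gaussian location mixtures are included, since $x\sim\mathcal N(\mu,I)$ is a sufficient statistic for $N$ tokens from $\mathcal N(\mu,NI)$. Fix a rational $\delta=r/N\le1$ and let $N$ grow. A fit within $\varepsilon\in(0,1)$ at noise variance $1/(1+\delta)$ then gives theorem 1 at variance 1, with $\Lambda=\delta\log(1/\varepsilon)$. This holds in every dimension and for every mixing distribution.

## 3 Generalization Errors

In this section, the objects are arbitrary and the model is known. For $n\ge1$ i.i.d. labeled samples, the minimax generalization error is

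$$
R_n(G)=\inf_{\hat\eta}\ \sup_{\eta\in\mathcal C(G)}\mathbb E\|\hat\eta-\eta\|_p^2. \tag{3.1}
$$

The infimum is over all learners, which may depend on $G$. The excess classification error of $\operatorname{sign}\hat\eta$ is at most $\|\hat\eta-\eta\|_p$.

**3.1 Choice of the Metric.** Fix a finite mixture $Q$, and let $A=\mathbb E_q[\gamma\gamma^\top]$. For $v\in(0,\infty)^k$ and $V=\operatorname{diag}(v)$, take a spectral decomposition

$$
M=nV^{-1/2}AV^{-1/2}=\sum_im_ie_ie_i^\top .
$$

Let $t(m)=1-1/m$ for $m\ge1$ and $t(m)=0$ otherwise. We choose the metric to solve

$$
v_j=t(M)_{jj},\qquad j=1,\dots,k. \tag{3.2}
$$

This is a spectrally thresholded version of the weights of Lewis (1978). It involves only the model and $n$.

**Lemma 2.** *Equation 3.2 has a positive solution. Every such solution satisfies*

$$
D:=\sum_jv_j=\sum_it(m_i)\ge1/2. \tag{3.3}
$$

**Proof.** Let $\omega(m)=\log m+1/m-1$ for $m\ge1$ and $\omega(m)=0$ otherwise. This function is nonnegative and continuously differentiable, and $m\omega'(m)=t(m)$. Define

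$$
\Psi(v)=\sum_jv_j+\operatorname{tr}\omega(M).
$$

The largest eigenvalue of $M$ is at least $nA_{jj}/v_j$, and $A_{jj}>0$. Hence $\Psi\to\infty$ when some $v_j$ tends to $0$ or $\infty$, and $\Psi$ has a minimizer. There, $0=\partial\Psi/\partial\log v_j=v_j-t(M)_{jj}$.

Summing equation 3.2 gives the identity in equation 3.3. Since $\sum_j\gamma_j=1$, the Rayleigh quotient of $M$ at $V^{1/2}\mathbf 1$ is $n/D$. Therefore $D\ge1-D/n$, which implies $D\ge1/2$. ∎

Fix a solution. For $m_i>0$, the functions

$$
\phi_i=\sqrt{n/m_i}\;e_i^\top V^{-1/2}\gamma
$$

are orthonormal in $L^2(q)$. They are the principal components of $K_v$. Every member of $\mathcal C(Q)$ has the expansion

$$
s^\top\gamma=\sum_i\sqrt{m_i/n}\,\big(e_i^\top V^{1/2}s\big)\,\phi_i,\qquad |V^{1/2}s|^2\le D. \tag{3.4}
$$

Our feature space $\mathcal F$ is the span of the $\phi_i$ with $m_i>2$. Equations 3.3 and 3.4 give

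$$
\dim\mathcal F\le2D,\qquad \inf_{f\in\mathcal F}\|\eta-f\|_q^2\le2D/n\quad\text{for all }\eta\in\mathcal C(Q). \tag{3.5}
$$

**3.2 Generalization Error of Least Squares.** The features may be very large on rare objects, so we use the leverage correction of Forster and Warmuth (2002). Given a test object $x_{n+1}$, let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(f(x_1),\dots,f(x_{n+1})):f\in\mathcal F\}$. Predict

$$
\hat\eta(x_{n+1})=\Big[(1-\Pi_{n+1,n+1})\sum_{i=1}^n\Pi_{n+1,i}\,y_i\Big]. \tag{3.6}
$$

When $\Pi_{n+1,n+1}<1$, this has the same sign as the ordinary least-squares prediction. We include a proof of the version of their bound that we need.

**Lemma 3.** *For any law of $(x,y)$ with marginal $p$ and any feature space $\mathcal F$ of dimension $d$,*

$$
\mathbb E\|\hat\eta-\eta\|_p^2\le\inf_{f\in\mathcal F}\|\eta-f\|_p^2+\frac{4d}{n+1}.
$$

**Proof.** Draw $n+1$ labeled samples and predict each label from the others. Write $\lambda_i=\Pi_{ii}$ and $\bar y=\Pi y$. Before clipping, the $i$th prediction is $(1-\lambda_i)(\bar y_i-\lambda_iy_i)$, and its residual is

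$$
(1-\lambda_i)(y_i-\bar y_i)+\lambda_i(2-\lambda_i)y_i .
$$

By convexity, the squared residual is at most $(y_i-\bar y_i)^2+4\lambda_i$. The sum over $i$ is thus at most $\sum_i(y_i-f(x_i))^2+4d$ for every $f\in\mathcal F$. Take expectations, use exchangeability, and subtract $\mathbb E(y-\eta(x))^2$. ∎

**3.3 Minimax Lower Bound.** We now show that no learner is substantially better.

**Theorem 2.** *For every finite mixture $Q$ and every $n\ge1$, the estimator 3.6 with the features of section 3.1 satisfies*

$$
c\,\frac Dn\ \le\ R_n(Q)\ \le\ \sup_{\eta\in\mathcal C(Q)}\mathbb E\|\hat\eta-\eta\|_q^2\ \le\ 10\,\frac Dn. \tag{3.7}
$$

The main step is to find many posteriors whose mutual distances are all of the same order. Put $\rho^2=D/n$ and $c_0=e^{-32}/(12\pi^2)$.

**Lemma 4.** *The set $\mathcal C(Q)$ contains at least $e^{5D}$ functions whose pairwise squared distances in $L^2(q)$ lie in $[c_0\rho^2,12\rho^2]$.*

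This lemma is proved in appendix B. We state the testing argument with some slack, for use in section 4.

**Lemma 5.** *Let $G$ be any model. If $\mathcal C(G)$ contains at least $e^{5D}$ functions whose pairwise squared distances in $L^2(p)$ lie in $[c_0\rho^2/2,13\rho^2]$, then $R_n(G)\ge c_0\rho^2/256$.*

**Proof.** Divide the functions by 4, which keeps them in $\mathcal C(G)$. The Kullback-Leibler divergence between signs with means $b,b'\in[-1/4,1/4]$ is at most $(b-b')^2/(1-b'^2)\le\frac{16}{15}(b-b')^2$. The divergence between any two laws of the labeled sample is therefore at most $\frac{13}{15}n\rho^2\le D$.

By Fano's inequality, any test among these functions errs with average probability at least $1-(D+\log2)/(5D)\ge1/2$. When the function nearest to $\hat\eta$ is not the true one, the squared error is at least $c_0\rho^2/128$. ∎

**Proof of Theorem 2.** Lemmas 4 and 5 give the lower bound. Lemma 3 and equation 3.5 give the upper bound $2D/n+8D/n$. ∎

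**Remark.** Since $v_j\le1$, the positive eigenvalues of $M$ diverge as $n\to\infty$, so $D\to\operatorname{rank}A$. This limit is the number of linearly independent scores plus one, which corresponds to the term $d+1$ in the learning curve of Tsuda et al. (2004). Equation 3.7 also describes the curve long before this limit is reached. For components with disjoint supports, for example, $v_j=n\pi_j/(1+n\pi_j)$.

Linear features remain optimal when the latent variable is continuous.

**Corollary 1.** *For every latent variable model $G$ and every $n\ge1$, there is a finite-dimensional feature space on which the estimator 3.6 has worst-case error at most $CR_n(G)$.*

**Proof.** A finite partition of the latent space defines a finite mixture whose posteriors belong to $\mathcal C(G)$. By theorem 2 and equation 3.5, there is an orthogonal projection $S$ on $L^2(p)$, of rank at most $CnR_n(G)$, such that these posteriors satisfy

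$$
\|\eta\|_p^2-\langle\eta,S\eta\rangle\le CR_n(G).
$$

Positive contractions obeying this rank bound form a compact set in the weak operator topology, because the bound is expressed by vanishing minors. Take a cluster point as the partition is refined. It satisfies the inequality for every simple function $s$, and by density for all of $\mathcal C(G)$. The projection onto its range dominates it and so satisfies the inequality too. Apply lemma 3 to that range. ∎

## 4 Effect of Unlabeled Data

We return to the token setting of section 2.2, with $G$ unknown.

**4.1 Generalization Error of the Two-Step Estimator.** In the first step, a finite mixture $Q$ is fitted by any method to unlabeled objects of length $N+r$. In the second step, the estimator 3.6 is applied with the features of $Q$ to $n$ independent labeled objects of length $N$.

**Theorem 3.** *For every $G$ and $Q$ as in section 2.2, the two-step estimator satisfies, conditionally on $Q$,*

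$$
\sup_{\eta\in\mathcal C(G)}\mathbb E\|\hat\eta-\eta\|_p^2\le C\big\{R_n(G)+\tau+n\varepsilon\big\}. \tag{4.1}
$$

**Proof.** Let $\rho^2=D/n$ be computed from $Q$, and fix $\eta\in\mathcal C(G)$. The error is the expectation of a function of $n+1$ samples with values in $[0,4]$. Replacing the marginal $p$ by $q$, with $\eta$ unchanged, alters it by at most $2(n+1)\varepsilon$. Theorem 1 provides $\eta'\in\mathcal C(Q)$ with $\|\eta-\eta'\|_q^2\le C\tau$. By lemma 3 and equation 3.5, the error is at most $C(\rho^2+\tau+n\varepsilon)$.

It remains to bound $\rho^2$. By the converse in theorem 1a, we can replace each function in lemma 4 by a member of $\mathcal C(G)$ within $C\tau$ in $L^1(p)$. All the functions are bounded by 1. Thus this replacement and the change from $q$ to $p$ alter each squared distance by at most $C_1\tau$, for a universal $C_1$. If $C_1\tau\le c_0\rho^2/2$, lemma 5 gives $\rho^2\le CR_n(G)$. Otherwise $\rho^2\le C\tau$. ∎

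The theorem does not require the components of $Q$ to resemble the true sources. The term $\tau$ does not decrease with $n$, however, so the learning curve $R_n(G)$ is matched only down to that level.

**4.2 The Square-Root Threshold.** When $\varepsilon=0$, we have $\Lambda=r^2/N$, so $\tau\to0$ whenever $r/\sqrt N\to\infty$. With fewer extra tokens, no procedure has such a guarantee.

**Theorem 4.** *Let $r,n\ge1$, $N\ge2r^2$, and $\delta>0$. There are finite mixtures $G_1,\dots,G_J$ of i.i.d. sources on a finite alphabet, each equipped with a label, with the following properties:*

1. *They all give the same law to $N+r$ tokens.*
2. *Each satisfies $R_n(G_i)\le13/n$.*
3. *Each label has Bayes error at most $2r/\sqrt N+\delta$ on objects of length $N$.*
4. *Every learner that receives $n$ labeled objects of length $N$, but not the index $i$, has expected classification error at least $1/2-\delta$ for some $i$.*

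The construction is in appendix C. By property 1, unlimited unlabeled objects of length $N+r$ cannot help the learner in property 4.

## 5 Conclusion

When labels depend on objects only through the latent variable of a known model, linear features lose at most a constant factor in minimax squared error. For finite mixtures, such features are principal components of a reweighted Fisher kernel, and equation 3.2 determines the whole learning curve up to constants. For conditionally i.i.d. tokens, an accurate marginal on slightly longer objects gives approximate realizability without a tangent condition. For an exact fit, the required excess length has a threshold at order $\sqrt N$.

Two questions remain open. The additive term in theorem 3 decays only logarithmically in $1/\varepsilon$, and we have not shown this dependence to be optimal. Also, theorem 2 concerns posterior estimation, and we do not know whether linear features are optimal up to a constant for the excess classification error.

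## Appendix A: Proof of Lemma 1

The idea is to simulate an independent copy of an object by a signed combination of copies in which few tokens are resampled.

We first need a polynomial known from the approximate degree of the OR function (Nisan & Szegedy, 1994; Buhrman, Cleve, de Wolf, & Zalka, 1999). The construction follows Sherstov (2018).

**Lemma 6.** *For integers $1\le u\le K$, there is a polynomial $b$ of degree at most $6\sqrt{Ku}$ such that $b(0)=1$, $|b|\le1$ on $[0,K]$, and $|b(\ell)|\le2^{-u}$ for $\ell=1,\dots,K$.*

**Proof.** Let $T_a$ denote the Chebyshev polynomial of degree $a$. For $i\le u$, put $a_i=\lceil\sqrt{K/i}\,\rceil$ and $\beta_i=1-\cos(\pi/2a_i)\le2i/K$. The polynomial $b_i(\ell)=T_{a_i}(1-\beta_i\ell/i)$ is bounded by 1 on $[0,K]$, with $b_i(0)=1$ and $b_i(i)=0$. Also put

$$
b_*(\ell)=\frac{T_{a_u}(1+(u-\ell)/K)}{T_{a_u}(1+u/K)} .
$$

The denominator is at least $1+a_u^2u/K\ge2$. Hence $b_*(0)=1$, $|b_*|\le1$ on $[0,K]$, and $|b_*|\le1/2$ on $[u,K]$. Take $b=b_*^u\prod_{i\le u}b_i$. Since $a_i\le2\sqrt{K/i}$, its degree is at most $6\sqrt{Ku}$. ∎

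We also need a coefficient bound. If a polynomial of degree at most $d$, with $d\ge1$, is bounded by 1 on $[0,1]$, then the absolute values of its coefficients sum to at most $18^d$. Indeed, its coefficients in the basis $T_i(2t-1)$ are at most 2 in absolute value. The coefficient sum of $T_i(2t-1)$ is $T_i(3)\le6^i$.

Now set $K=\lceil576a^2uN^2/r^2\rceil$. Since $r\le N$ and $\Lambda\le r^2/N$,

$$
u\le K\le577a^2uN^2/r^2\le N.
$$

Divide the $N$ positions into $K$ blocks of size at most $2N/K$. Fix a source $P$, and work in $L^2(P^N)$.

Let $U$ be the Markov operator that resamples one uniformly chosen block. It is the average of $K$ commuting orthogonal projections. Its eigenvalues therefore lie in $\{1-\ell/K:0\le\ell\le K\}$, and the eigenvalue 1 belongs to the constants only. Consequently $B=b(K(I-U))$ is a self-adjoint contraction that fixes the constants and has norm at most $2^{-u}$ on their orthogonal complement.

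Let $H$ be multiplication by $h$, and put $X=BHB$. This is a self-adjoint contraction, and

$$
\|X1-f_h\|=\|B(h-f_h)\|\le2^{-u}.
$$

The spectral measure $\mu$ of $X$ at the function 1 is thus a probability measure on $[-1,1]$ with $\int(t-f_h)^2d\mu(t)\le4^{-u}$. It follows that

$$
\big|\langle1,g(X)1\rangle-\psi(f_h)\big|\le\beta+2^{1-u}. \tag{A.1}
$$

Put $d=6\sqrt{Ku}$, and expand $g(X)$ into words in $U$ and $H$. The coefficients do not depend on $P$. Their absolute values sum to at most

$$
18^{a+2ad}\le18^{3ad}\le\exp(1250\,a^2uN/r)\le\exp(\Lambda N/2r).
$$

Each word contains at most $2ad$ factors $U$. Its value between the constant functions is the expected product of values of $h$ along a resampling chain started from $P^N$. This chain uses at most $2ad\cdot2N/K\le r$ fresh tokens. The value is therefore the $P^{N+r}$-expectation of a function that is bounded by 1 and does not depend on $P$.

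The averages of $\langle1,g(X)1\rangle$ under $G$ and $Q$ thus differ by at most $\varepsilon\exp(\Lambda N/2r)$. Equation 2.2 gives $\varepsilon\le\exp(-\Lambda N/r)$, so this is at most $e^{-\Lambda/2}$. Applying equation A.1 under both models proves the lemma. ∎

## Appendix B: Proof of Lemma 4

Put

$$
\alpha_i=\max(m_i-1,0),\qquad\Omega=\prod_i(1+\alpha_i).
$$

We bound a covering number of $\mathcal C(Q)$ from above and a packing number at a finer scale from below. Both bounds contain the factor $\sqrt\Omega$. Its cancellation is what avoids a logarithmic loss.

**Covering.** Let $d=\dim\mathcal F$. By equation 3.4, the projection of $\mathcal C(Q)$ onto $\mathcal F$ lies in an ellipsoid with semiaxes $\rho\sqrt{m_i}$, $m_i>2$. This ellipsoid contains the ball of radius $\rho$. Comparing volumes, it has a $\rho$-net of size at most $3^d\prod_{m_i>2}\sqrt{m_i}$. By equation 3.5, $\mathcal C(Q)$ is therefore covered by at most

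$$
9^D\sqrt\Omega \tag{B.1}
$$

balls of radius $\sqrt3\,\rho$.

**A random label.** By equation 3.2, the positive semidefinite matrix $\Gamma=V^{-1/2}t(M)V^{-1/2}$ has unit diagonal. We apply Gaussian rounding, as in Nesterov (1998). Let $\xi\sim\mathcal N(0,\Gamma)$ and $s=\operatorname{sign}\xi$. The vector $s-\sqrt{2/\pi}\,\xi$ is uncorrelated with $\xi$, so $\mathbb E[ss^\top]\succeq(2/\pi)\Gamma$.

Let $\Sigma$ be the second moment matrix of the coordinates of $s^\top\gamma$ in the basis $(\phi_i)$. Since $m_it(m_i)=\alpha_i$, equation 3.4 gives

$$
\Sigma\succeq\frac2{\pi n}\operatorname{diag}(\alpha_i). \tag{B.2}
$$

**Choice of a dimension.** Let $\sigma_l$ denote the $l$th elementary symmetric polynomial. Let $Y$ be a sum of independent Bernoulli variables with means $\alpha_i/(1+\alpha_i)=t(m_i)$. Then

$$
P(Y=l)=\sigma_l(\alpha)/\Omega,\qquad\mathbb EY=D,\qquad\mathbb EY^2\le D+D^2.
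$$

Since $D\ge1/2$, the Paley-Zygmund inequality gives $P(Y>D/2)\ge1/12$. As $\sum_{l\ge1}2^{-l}=1$, some integer $l>D/2$ satisfies

$$
\sigma_l(\alpha)\ge2^{-l}\Omega/12\ge24^{-l}\Omega. \tag{B.3}
$$

Draw $l$ independent copies of $s^\top\gamma$. By the Cauchy-Binet formula, their expected Gram determinant is $l!$ times $\sigma_l$ of the eigenvalues of $\Sigma$. By equation B.2, there is thus a sign matrix $S\in\{-1,1\}^{k\times l}$ whose columns give posteriors with Gram determinant

$$
\Delta^2\ge l!\,(2/\pi n)^l\,\sigma_l(\alpha)>0. \tag{B.4}
$$

**Packing.** The next step is a volume estimate for zonotopes in the spirit of Ball (1991). Let $E$ be the span of these $l$ posteriors. Let the columns of $B\in\mathbb R^{l\times k}$ be the projections of $\gamma_1,\dots,\gamma_k$ onto $E$, in orthonormal coordinates. The projection of $\mathcal C(Q)$ onto $E$ is the zonotope $Z=B[-1,1]^k$.

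The volume of $Z$ is $2^l\sum_I|\det B_I|$, where $I$ ranges over sets of $l$ columns (Shephard, 1974). Let $S_I$ consist of the corresponding rows of $S$. The Cauchy-Binet formula and Hadamard's inequality give

$$
\Delta=|\det(BS)|\le\sum_I|\det B_I|\,|\det S_I|\le l^{l/2}\,2^{-l}\operatorname{vol}Z.
$$

Combining this with equations B.3 and B.4 and $l!\ge(l/e)^l$, we obtain

$$
\operatorname{vol}Z\ge\sqrt\Omega\,(3\pi en)^{-l/2}.
$$

A ball of radius $\sqrt{c_0}\,\rho$ in $E$ has volume at most $(2\pi ec_0\rho^2/l)^{l/2}$. A maximal $\sqrt{c_0}\,\rho$-separated subset of $Z$ therefore has at least

$$
\sqrt\Omega\,\Big(\frac{l}{6\pi^2e^2c_0D}\Big)^{l/2}\ge\sqrt\Omega\,e^{15l}\ge\sqrt\Omega\,e^{7.5D}
$$

points. Choose a preimage in $\mathcal C(Q)$ of each point. The preimages are separated at least as well.

By equation B.1, one ball of radius $\sqrt3\,\rho$ contains at least $e^{7.5D}9^{-D}\ge e^{5D}$ of them. Their pairwise squared distances are at most $12\rho^2$. ∎

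## Appendix C: Proof of Theorem 4

We hide a global random sign among local fluctuations that have the same law on every set of $N+r$ positions.

**Matching moments.** We use interpolation nodes similar to those in the dual polynomial of Špalek (2008). Put $b=\lfloor N/r^2\rfloor\ge2$. Lagrange interpolation at $1,b,4b,\dots,r^2b$ gives numbers $\lambda_\ell$ such that $g(0)=\sum_\ell\lambda_\ell g(\ell)$ for every polynomial $g$ of degree at most $r$. Here $\lambda_1>0$, and

$$
|\lambda_{bi^2}|=\frac1{bi^2-1}\cdot\frac{2\,(r!)^2}{(r-i)!\,(r+i)!}\le\frac4{bi^2}.
$$

The negative part $\lambda^-$ thus has total mass $\kappa\le7/b\le14r^2/N$. Define probability measures on $\{0,\dots,N\}$ by

$$
\nu=\frac{\delta_0+\lambda^-}{1+\kappa},\qquad\nu'=\frac{\lambda^+}{1+\kappa},
$$

where $\delta_0$ is the unit mass at 0. Their first $r$ moments agree, whereas $\nu_0\ge1-14r^2/N$ and $\nu'_0=0$.

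**Random fields.** Fix an integer $L\ge\max(2N^2n,N^2/\delta)$. Take independent standard normal variables $g_I$ indexed by the subsets $I$ of $\{1,\dots,L\}$. A field of type $\nu$ assigns to each $N$-element set $S$ the sign

$$
F(S)=\operatorname{sign}\sum_{I\subseteq S}\nu_{|I|}^{1/2}\binom N{|I|}^{-1/2}g_I .
$$

If $|S\setminus S'|=a$, the covariance of the two Gaussian sums is

$$
\sum_\ell\nu_\ell\binom{N-a}{\ell}\Big/\binom N\ell=\sum_\ell\nu_\ell\binom{N-\ell}{a}\Big/\binom Na .
$$

This is the $\nu$-average of a polynomial of degree $a$. Within any set of $N+r$ positions we have $a\le r$, so fields of types $\nu$ and $\nu'$ have the same law there.

**The mixtures.** Under $G_i$, draw independent fields $F_1,\dots,F_J$, where $F_i$ has type $\nu$ and the others have type $\nu'$. Independently for each $l$ and $S$, split $F_l(S)$ into $N$ signs, uniformly distributed subject to having product $F_l(S)$. Give one of these signs to each position in $S$. This is the usual additive secret sharing.

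Let $\zeta_t$ be the list of signs held by position $t$, and let $\zeta=(\zeta_1,\dots,\zeta_L)$. The source $P_\zeta$ emits $(t,\zeta_t)$ with $t$ uniform. There are finitely many sources and tokens.

A proper subset of the $N$ shares of a sign is uniform and independent of that sign. Given their positions, the law of $N+r$ tokens therefore depends only on the law of the fields restricted to those positions. This proves property 1.

**The labels.** Let $g$ be the variable $g_\emptyset$ of the field $F_i$, and let $y=\operatorname{sign}g$. Put $h_i(x)=F_i(S)$ if the $N$ positions in $x$ are distinct and form the set $S$, and $h_i(x)=0$ otherwise. This value can be read from $x$.

The positions are distinct with probability at least $1-\delta$. In that case, $h_i(x)\ne y$ with probability

$$
\frac1\pi\arccos\sqrt{\nu_0}\le\frac12\sqrt{1-\nu_0}\le\frac{2r}{\sqrt N}.
$$

This proves property 3.

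The statistic $h_i(x)$ is sufficient for $g$. By symmetry, the posterior $\eta_i$ is a multiple of $h_i$. The fields are independent and symmetric, so $\eta_1,\dots,\eta_J$ are orthogonal in $L^2(p)$.

Let $\mathbb E_0$ refer to samples whose labels are independent fair coins. Relative to this law, the labeled sample under $G_i$ has density $w_i=\prod_{t=1}^n(1+y_t\eta_i(x_t))\le2^n$. Any learned classifier $\hat y$ with values in $\{-1,1\}$ therefore satisfies

$$
\frac1J\sum_i\mathbb E_i\langle\hat y,\eta_i\rangle=\mathbb E_0\Big\langle\hat y,\frac1J\sum_iw_i\eta_i\Big\rangle\le\frac{2^n}{\sqrt J}.
$$

Its classification error under $G_i$ is $(1-\langle\hat y,\eta_i\rangle)/2$. Taking $J\ge4^n/\delta^2$ proves property 4.

**The learner who knows $i$.** We use the following consequence of the Hoeffding decomposition. Let finitely many functions of independent variables be given, and suppose that each variable enters at most a fraction $\beta$ of them. Then the variance of their average is at most $\beta$ times their average variance. Indeed, each nonconstant Hoeffding component is nonzero for at most a fraction $\beta$ of the functions, and the Cauchy-Schwarz inequality applies to each component separately.

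Fix any $s(\zeta)$ with $|s|\le1$. Put $\bar s=\mathbb E[s\mid g]$ and $h=\mathbb E[s-\bar s\mid x]$. Since $s-\bar s$ is orthogonal to all functions of $g$ and has norm at most 1,

$$
\|h\|_p^2=\mathbb E[(s-\bar s)f_h]\le\big(\mathbb E\operatorname{Var}(f_h\mid g)\big)^{1/2}. \tag{C.1}
$$

Here $f_h=\mathbb E[h(x)\mid\zeta]$ is the average of $h$ over all $N$-tuples of positions.

Condition first on all the normal variables. The splittings are independent, and each affects at most a fraction $N^2/L$ of the tuples. After averaging over the splittings, the term for a tuple depends only on $g$ and on normal variables indexed by nonempty subsets of its positions. This uses $\nu'_0=0$. Each of the latter variables again affects at most a fraction $N^2/L$ of the tuples. The law of total variance now gives

$$
\mathbb E\operatorname{Var}(f_h\mid g)\le(2N^2/L)\,\|h\|_p^2 .
$$

By equation C.1, $\|h\|_p^2\le2N^2/L\le1/n$.

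The posterior of $s$ is $h+\mathbb E[\bar s\mid x]$, and the second term is a function of $h_i(x)$. Such functions form a space of dimension at most 3. Lemma 3 gives $R_n(G_i)\le1/n+12/(n+1)$, which proves property 2. ∎
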